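\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Debiased Value Propagation for Decentralized Multi-agent\\ Reinforcement Learning with a Coarse Dual Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy control with nonlinear function approximation by agents that communicate over a graph. The value propagation algorithm of Qu et al.\ (2019) has an $\mathcal O(1/T)$ stationarity guarantee for this problem, provided that its inner dual problem is solved to accuracy $T^{-1/2}$. We show that a much coarser dual solution is enough. Given any solver that fits the soft Bellman backup with root-mean-square error $\eps$, a debiased algorithm reaches expected squared gradient norm $\mathcal O(1/T+\eps^3\log^2(1/\eps))$, in place of $\mathcal O(1/T+\eps^2)$. Accuracy $T^{-1/3}$, up to a logarithm, therefore gives the rate $1/T$. The average mini-batch has size $\mathcal O(\sqrt T)$. The bound has no dependence on the number of parameters or states, and the dual network need not be smooth or concave. We also prove that every algorithm suffers an error of order $\eps^3$ in the worst case, so the exponent $1/3$ is optimal.
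\end{abstract}

\section{Introduction}

Traffic networks, power grids and teams of robots are run by many decision makers, each of which sees only its own reward. When no coordinator is available, multi-agent reinforcement learning (MARL) has to proceed through messages between neighbors \citep{zhang2018}. It should also be able to use neural networks and logged data.

\citet{qu2019} meet these requirements with \emph{value propagation}. Following \citet{dai2018}, they write the soft Bellman error as a primal-dual objective, in which a dual network regresses the temporal difference target on the state and action. Their main theorem gives convergence to a stationary point at rate $\mathcal O(1/T)$ in $T$ steps. It assumes that at each step the dual problem is solved so well that the primal gradient has bias $\mathcal O(T^{-1/2})$.\footnote{The theorem is stated for mini-batches of size $\sqrt T$. The last step of its proof bounds the variance of such a batch by $\sigma^2/T$, whereas it is $\sigma^2/\sqrt T$. As written, the argument needs batches of size $T$, and we use that size in comparisons.}

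This assumption is expensive. Plugging in a dual function with root-mean-square error $\eps$ can bias the gradient by order $\eps$. To guarantee the assumption, one therefore solves a regression to excess risk $1/T$. For a large class with excess risk $n^{-1/2}$ on $n$ samples, this takes $T^2$ samples. The approximation and optimization errors must be equally small.

In this paper we remove the leading part of the bias. The classical correction for such a bias needs the derivative of the optimal dual function with respect to the value parameters. That derivative is a high-dimensional object which the dual network was never assumed to represent. We show that it can be recovered, in the weak norm that matters, by calling the same coarse dual solver at suitably chosen nearby parameters.

\begin{center}\small
\begin{tabular}{lcccc}
\toprule
 & squared gradient & $\eps$ for rate $1/T$ & mean batch & transitions$^*$\\
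\midrule
plug-in \citep{qu2019} & $1/T+\eps^2$ & $T^{-1/2}$ & $T$ & $T^2$\\
Theorem \ref{thm:main} & $1/T+\eps^3\log^2(1/\eps)$ & $(T\log^2T)^{-1/3}$ & $\sqrt T$ & $T^{3/2}$\\
Theorem \ref{thm:lower} (any algorithm) & $\Omega(\eps^3)$ & $\mathcal O(T^{-1/3})$ & & \\
\bottomrule
\end{tabular}\\[2pt]
$^*$Including the dual regression, for classes of Rademacher complexity $\mathcal O(n^{-1/2})$.
\end{center}

\textbf{Contributions:}
\textbf{[1]} We give a decentralized algorithm whose error is cubic, up to logarithms, in the error of an arbitrary dual solver. The main new tool is a multiscale differentiation scheme whose accuracy does not depend on the dimension.
\textbf{[2]} We prove that the cubic dependence is optimal. We also show that it relies on the solver approximating the backup. If the solver only approximates the best element of a misspecified convex class, the optimal dependence is quadratic.
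\textbf{[3]} For least-squares solvers over classes of Rademacher complexity $\mathcal O(n^{-1/2})$, we obtain the rate $1/T$ from $\mathcal O(T^{3/2})$ transitions in total.

\section{Preliminaries}

\textbf{Networked MDP}~ There are $N$ agents on a connected graph $\mathcal G$, a finite state space, a finite joint action space, and a discount $\gamma\in(0,1)$. All agents observe the transitions $z=(s,a,s')$. Only agent $i$ knows its reward $R_i(s,a)$ and its policy $\pi^i(s,a^i)$. The data form one stationary path $Z_1,Z_2,\dots$ of transitions under a behavior policy, with marginal law $\mu$. Its mixing coefficient $\beta(m)$ is the supremum over $t$ of the total variation distance between the joint law of $(Z_{\le t},Z_{\ge t+m})$ and the product of their laws.

\textbf{Softmax Temporal Consistency}~ Let $\theta=(\theta_v,\theta_{\pi^1},\dots,\theta_{\pi^N})$ collect the parameters of the value function $V_\theta$ and of the policies, with $\theta_v\in\mathbb R^K$. For an entropy weight $\lambda\ge0$, the temporal difference target is
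\[
\delta_\theta(z)=\frac1N\sum_{i=1}^N\Big(R_i(s,a)+\gamma V_\theta(s')-\lambda N\log\pi^i_\theta(s,a^i)\Big).
\]
Temporal consistency \citep{nachum2017} asks that $V_\theta(s)$ equal the conditional mean of $\delta_\theta$ given $(s,a)$. Write $\E_z$ for integration over $z\sim\mu$ with everything else fixed, and $\Pi f=\E_z[f\mid s,a]$. The objective of \citet{qu2019}, at consensus, is
\[
L(\theta,\rho)=\E_z(\delta_\theta-V_\theta(s))^2-\eta\,\E_z(\delta_\theta-\rho(s,a))^2,\qquad 0\le\eta\le1 .
\]
It is maximized over functions $\rho$ by the \emph{backup} $\rho^*_\theta=\Pi\delta_\theta$, and
\begin{equation}\label{eq:Lhat}
\hat L(\theta):=\max_\rho L(\theta,\rho)=(1-\eta)\E_z(\delta_\theta-V_\theta)^2+\eta\,\E_z(\rho^*_\theta-V_\theta)^2 .
\end{equation}
For $\eta=1$ this is the mean squared soft Bellman error. The dual gap is $\hat L(\theta)-L(\theta,\rho)=\eta\,\E_z(\rho-\rho^*_\theta)^2$. For a dual class $\D$ we put $\hat L_\D(\theta)=\sup_{\rho\in\D}L(\theta,\rho)$. This equals $\hat L$ when $\D$ contains the backups.

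We use $\|\cdot\|$ for the Euclidean norm and a prime for the transpose of a vector. For a vector-valued function $f$ of $z$, define
\[
\|f\|_2=(\E_z\|f\|^2)^{1/2},\qquad \|f\|_{\op}=\sup_{\|h\|=1}(\E_z\langle h,f\rangle^2)^{1/2}.
\]
For a scalar function $w$ and an orthogonal projector $Q$ of rank at most $k$,
\begin{equation}\label{eq:norms}
\|f\|_\op\le\|f\|_2,\qquad \|Qf\|_2\le\sqrt k\,\|f\|_\op,\qquad \|\E_z[wf]\|\le\|w\|_2\|f\|_\op .
\end{equation}
Neither norm increases under $\Pi$, under an orthogonal projector, or under multiplication by a $[0,1]$-valued function. The letter $C$ denotes absolute constants.

\section{Debiased Value Propagation}

\subsection{Debiased Temporal Consistency}

Write $\partial\delta_\theta=\nabla_{\theta_v}\delta_\theta=\gamma\nabla_{\theta_v}V_\theta(s')$, and let $j^*_\theta=\Pi\partial\delta_\theta$ be the derivative of the backup. Vectors in $\mathbb R^K$ are padded with zeros in the policy blocks when needed. For a scalar function $\rho$ and an $\mathbb R^K$-valued function $j$ of $(s,a)$, define
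\begin{equation}\label{eq:psi}
\psi(\theta,\rho,j)=2(\delta_\theta-V_\theta)\nabla(\delta_\theta-V_\theta)-2\eta(\delta_\theta-\rho)(\partial\delta_\theta-j).
\end{equation}
The last term is the usual product of residuals \citep{robinson1988,chernozhukov2018}, and the next identity is standard.

\begin{proposition}\label{prop:orth}
$\E_z\psi(\theta,\rho,j)-\nabla\hat L(\theta)=-2\eta\,\E_z[(\rho-\rho^*_\theta)(j-j^*_\theta)]$. The norm of this vector is at most $2\|\rho-\rho^*_\theta\|_2\|j-j^*_\theta\|_\op$.
\end{proposition}
\begin{proof}
The policy blocks of $\nabla\delta_\theta$ depend only on $(s,a)$, so $\nabla(\delta_\theta-\rho^*_\theta)=\partial\delta_\theta-j^*_\theta$. Differentiating $\hat L(\theta)=L(\theta,\rho^*_\theta)$ gives $\nabla\hat L(\theta)=\E_z\psi(\theta,\rho^*_\theta,j^*_\theta)$. Now expand \eqref{eq:psi} around $(\rho^*_\theta,j^*_\theta)$. The two cross terms have mean zero, because $\Pi(\delta_\theta-\rho^*_\theta)=0$ and $\Pi(\partial\delta_\theta-j^*_\theta)=0$. The norm bound follows from \eqref{eq:norms}.
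\end{proof}

The difficulty is to find $j$. We have only a \emph{dual solver}, which on input $\theta$ returns a function $\tilde\rho_\theta$ within $\eps$ of $\rho^*_\theta$. A finite difference with step $\sqrt\eps$ recovers one directional derivative to accuracy $\mathcal O(\sqrt\eps)$. Doing so in each coordinate gives only $\|j-j^*_\theta\|_\op=\mathcal O(\sqrt{K\eps})$, since the errors of the solver may be aligned. This is useless once $K\ge1/\eps$.

\subsection{Multiscale Formulation}

Our remedy rests on one observation: a function $f$ with $\|f\|_2\le r$ has at most $r^2/\eps$ principal directions of size above $\sqrt\eps$. In a subspace of that dimension, Gaussian finite differences at radius $r$ amplify the error of the solver only to $\sqrt\eps$ in $\|\cdot\|_\op$. They leave a smoothing error of order $r$ in $\|\cdot\|_2$. The principal directions of the smoothing error can be found from data, by applying the same differences to the observable $\delta_\theta$. We then halve $r$ and repeat on those directions.

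Let $T=4^H$ and $\eps=4^{-J}$ for integers $J\ge1$ and $H\ge 2J$. Set
\[
\alpha=2^{-H},\qquad \tau=\sqrt\eps,\qquad M=1/\eps,\qquad r_l=2^{-l},\qquad k_l=4^{J-l}.
\]
Note that $\tau\sqrt{k_l}=r_l$. For each level $0\le l\le J$ we store two $\mathbb R^K$-valued functions, $j_l(s,a)$ and $q_l(z)$, with $j_{-1}=q_{-1}=0$. The procedure $\textsc{Refine}(l,\theta)$ rebuilds level $l$ from level $l-1$:
\begin{enumerate}
\item Put $d_l=q_{l-1}-\partial\delta_\theta$. Average $d_ld_l'$ over $k_l^2$ fresh transitions. Let $Q_l$ project onto the leading $\min(k_l,K)$ eigenvectors of this average.
\item Draw a list $U_l$ of $M$ independent vectors from $\mathcal N(0,Q_l)$. For a family of functions $f=(f_\theta)$, write
\[
D_l[f]=\frac1M\sum_{u\in U_l}\frac{f_{\theta+\tau u}-f_{\theta-\tau u}}{2\tau}\,u .
\]
\item Call the solver at the points $\theta\pm\tau u$, $u\in U_l$, and set
\begin{equation}\label{eq:refine}
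q_l=(I-Q_l)\partial\delta_\theta+D_l[\delta],\qquad j_l=(I-Q_l)j_{l-1}+D_l[\tilde\rho].
\end{equation}
\end{enumerate}

\subsection{Debiased value propagation algorithm}

Steps have length $\alpha$, so level $l$ needs rebuilding only every $2^{H-l}$ steps. The \emph{level} $\ell(t)$ of step $t$ is the smallest $l\in\{0,\dots,H\}$ such that $2^{H-l}$ divides $t$. If $\ell(t)\ge1$, the \emph{parent} of $t$ is $t^-=t-2^{H-\ell(t)}$, and $\ell(t^-)<\ell(t)$. A step of level $l$ uses a mini-batch of size
\begin{equation}\label{eq:batch}
B_l=\big\lceil T\sqrt{2^{-l}v_l}\,\big\rceil,\qquad v_l=(l+1)^24^{-l}+\eps\,\one\{l\le2J\}.
\end{equation}
All transitions, including any reserved for the solver, are read from the path at least $m$ steps apart.

\begin{algorithm}[h]
\caption{Debiased Value Propagation}\label{alg}
\begin{algorithmic}
\STATE Input: $\theta^0$, $T$, $\eps$, a dual solver, a random seed shared by the agents.
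\FOR{$t=0,\dots,T-1$, with $l=\ell(t)$,}
\STATE \textbf{1. Update the dual function and its derivative}
\STATE If $l\le2J$, let $\rho^t$ be $\tilde\rho_{\theta^t}$ clipped to $[-1,1]$. Otherwise let $\rho^t=\rho^{t-1}$.
\STATE If $l\le J$, run $\textsc{Refine}(l,\theta^t),\dots,\textsc{Refine}(J,\theta^t)$ in this order.
\STATE Let $\bar j^t(s,a)$ be the projection of $j_J(s,a)$ onto the centered ball of radius $1/\tau$.
\STATE \textbf{2. Update the primal parameters}
\STATE Put $\psi^t=\psi(\theta^t,\rho^t,\bar j^t)$. Let $\hat\E$ denote the average over $B_l$ fresh transitions.
\STATE Set $g^t=\hat\E\psi^t$ if $l=0$, and $g^t=g^{t^-}+\hat\E[\psi^t-\psi^{t^-}]$ otherwise.
\STATE Set $\theta^{t+1}=\theta^t-\alpha g^t/\|g^t\|$, with $0/0=0$.
\ENDFOR
\STATE Output $\hat\theta=\theta^t$, with $t$ uniform among the $T/2$ steps with the smallest $\|g^t\|$.
\end{algorithmic}
\end{algorithm}

\textbf{Remarks on Algorithm \ref{alg}.}
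\textbf{(1)} Apart from the solver, a step needs two network averages and $\mathcal O(\operatorname{diam}\mathcal G)$ rounds of messages between neighbors. The agents' copies of $\theta_v$ agree at all times; see Appendix \ref{app:network}.
\textbf{(2)} Apart from the solver, the number of arithmetic operations and network evaluations is polynomial in $T$ and the number of parameters.
\textbf{(3)} The solver is only ever asked to solve the original dual problem. It never fits a derivative.

\section{Theoretical Result}

We make one assumption on the primal approximators and one on the solver.

\begin{assumption}\label{as:smooth}
For every $z$, the maps $\theta\mapsto\delta_\theta(z)$ and $\theta\mapsto V_\theta(s)$ are bounded by $1$ in absolute value. Their gradients are bounded by $1$ and are $1$-Lipschitz.
\end{assumption}

The value $1$ is a choice of units. If the three bounds are $L_0,L_1,L_2$, measure values in units of $L_0$ and parameters in units of $\min(L_0/L_1,\sqrt{L_0/L_2})$. These bounds supply the smoothness of the objective and the bounded variance that the proof of \citet{qu2019} assumes.

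\begin{assumption}\label{as:dual}
The answers of the solver are available to all agents. They may depend arbitrarily on the past of the run, on private randomness, and on a reserved set of transitions. With probability at least $1-p$, every answer satisfies $\|\tilde\rho_\theta-\rho^*_\theta\|_2\le\eps$.
\end{assumption}

Thus $\eps$ includes the approximation, estimation and optimization errors of the dual network. The errors need not be centered, independent, or continuous in $\theta$. Below, $n$ is the total number of transitions used, including the reserved ones. General values of $T$ and $\eps$ are rounded up to powers of $4$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:dual} hold with $T^{-1/2}\le\eps\le1/4$. Algorithm \ref{alg} uses at most $CT^{3/2}$ transitions besides the reserved ones, makes at most $C\sqrt T\eps^{-3/2}$ calls to the solver, and satisfies
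\[
\E\|\nabla\hat L(\hat\theta)\|^2\le C\Big(\frac1T+\eps^3\log^2\frac1\eps+p+n\beta(m)\Big).
\]
In particular, if $\eps$ is of order $(T\log^2T)^{-1/3}$ and $p+n\beta(m)=\mathcal O(1/T)$, the rate is $\mathcal O(1/T)$. A step then uses on average $\mathcal O(\sqrt T)$ transitions and $\mathcal O(\log T)$ solver calls.
\end{theorem}

Next suppose that the dual class is convex but may be far from the backups. Let $\rho^\D_\theta$ be the $L^2(\mu)$ projection of $\rho^*_\theta$ onto $\D$, which maximizes $L(\theta,\cdot)$ over $\D$.

\begin{proposition}\label{prop:convex}
Let $\D$ be a nonempty closed convex class of $[-1,1]$-valued functions. Make the assumptions of Theorem \ref{thm:main}, with $\rho^\D_\theta$ in place of $\rho^*_\theta$. Run Algorithm \ref{alg} without \textsc{Refine}, and with $\nabla\delta_\theta$ in place of $\partial\delta_\theta-j$ in \eqref{eq:psi}. Then
$\E\|\nabla\hat L_\D(\hat\theta)\|^2\le C(1/T+\eps^2+p+n\beta(m))$.
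\end{proposition}

Both exponents are optimal.

\begin{theorem}\label{thm:lower}
Let $\eta>0$, $0<\eps\le\gamma/6$ and $n\ge1$. Consider any randomized algorithm, centralized or not, that knows the approximators, the rewards and the dual class, observes a path of $n$ transitions, and calls the solver as often as it likes. For each of the following statements there are a finite MDP and approximators satisfying Assumption \ref{as:smooth} with $\beta(3)=0$, a closed convex class $\D$, and a solver, for which the statement holds.
\begin{enumerate}
\item[(a)] $\D$ contains all backups, every answer is within $\eps$ of $\rho^*_\theta$, and $\E\|\nabla\hat L(\hat\theta)\|^2\ge\eta^2\gamma^4\eps^3/288$.
\item[(b)] Every answer is within $\eps$ of $\rho^\D_\theta$, and $\E\|\nabla\hat L_\D(\hat\theta)\|^2\ge\eta^2\gamma^2\eps^2/162$.
\end{enumerate}
\end{theorem}

Finally, we verify Assumption \ref{as:dual} for least squares. Let $\mathfrak R_n(\mathcal F)=\E\sup_{f\in\mathcal F}|n^{-1}\sum_{i\le n}\sigma_if(z_i)|$, where the $z_i\sim\mu$ and the uniform signs $\sigma_i$ are independent.

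\begin{corollary}\label{cor}
Let Assumption \ref{as:smooth} hold, let $\beta(m)$ decay exponentially, and let $\D$ be a uniformly bounded class. Suppose the solver minimizes the empirical mean of $(\delta_\theta-\rho)^2$ over $\rho\in\D$ to within $\iota$, on reserved transitions. Put $\xi=\sup_\theta\inf_{\rho\in\D}\|\rho-\rho^*_\theta\|_2$, and assume $\xi^2+\iota\le(T\log^2T)^{-2/3}$. With spacing $m=\mathcal O(\log(nT))$, Algorithm \ref{alg} attains $\E\|\nabla\hat L(\hat\theta)\|^2=\mathcal O(1/T)$ from
\begin{enumerate}
\item[(i)] $n=\mathcal O(T^{3/2})$ transitions, if $\mathfrak R_k(\D)+\mathfrak R_k(\{\delta_\theta\})=\mathcal O(k^{-\nu})$ as $k\to\infty$, for some $\nu>4/9$;
\item[(ii)] $n=\mathcal O(T^{3/2}\log^2T\,\log(|\D|T))$ transitions, if $\D$ is finite, with no capacity condition on the value and policy classes.
\end{enumerate}
\end{corollary}

\textbf{Remarks:}
\textbf{(1)} Condition (i) holds for norm-bounded deep networks of any width \citep{golowich2018} and for balls in a reproducing kernel Hilbert space with a bounded kernel. For a kernel ball as dual class, the solver is a convex program. With the same regression bounds, the plug-in gradient needs at least order $T^2$ transitions in both (i) and (ii), and it needs $\xi^2+\iota=\mathcal O(1/T)$.
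\textbf{(2)} \citet{qu2019} state their hypothesis in terms of the bias of the plug-in gradient. Ours is in terms of the regression error, or equivalently the dual gap. Theorem \ref{thm:main} gives the rate $1/T$ for solvers whose plug-in bias is nearly $T^{-1/3}$, which their hypothesis excludes. The two hypotheses are not nested, since a poor regression can happen to have a small bias.
\textbf{(3)} Theorem \ref{thm:main} concerns the exact objective \eqref{eq:Lhat}, even when $\D$ only approximates the backups.
\textbf{(4)} The state space in Theorem \ref{thm:lower} grows with $n$. The lower bound thus applies to guarantees that, like Theorem \ref{thm:main}, do not depend on the number of states. We do not know whether the factor $\log^2(1/\eps)$ can be removed.

\section{Related work}

The closest work is \citet{qu2019}, whose objective and sampling model we use. Their analysis treats the dual error as a gradient bias, which leaves a floor of order $\eps^2$; see \citet{ajalloeian2020} for the general theory. Functional bilevel optimization \citep{petrulionyte2024} is analyzed in the same way. \citet{smith2026} obtain rates for conditional stochastic optimization by tracking the conditional mean with an auxiliary model. \citet{kang2025} prove fast excess risk bounds for soft Bellman residual minimization under Polyak--{\L}ojasiewicz conditions in both variables. \citet{zhang2025} analyze a decentralized neural actor-critic method, on-policy and with a nondegenerate Fisher matrix. We assume no such geometry and claim only stationarity.

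For generic decentralized minimax problems with a strongly concave dual of condition number $\kappa$, \citet{chen2024} reach accuracy $T^{-1/2}$ in gradient norm with $\mathcal O(\kappa^3T^{3/2})$ stochastic gradients. For zero-respecting first-order methods, the optimal count is $\kappa^{3/2}T^{3/2}$, and it is $T^3$ for a merely concave dual under the Moreau envelope criterion \citep{zhangwu2026,song2026}. Corollary \ref{cor} has no condition number. It does not contradict these lower bounds, because it uses the regression structure and counts transitions, which the solver may reuse.

Orthogonal corrections have been applied to strongly convex stochastic gradient descent by \citet{yu2025}. \citet{elkhoury2026} apply them to gradients of conditional-moment problems, including fitted Q-regression, and obtain parametric rates. We claim no novelty for this kind of correction. It relies on an accurate estimate of an additional nuisance, here $j^*_\theta$, and gives a floor $\eps^4$ when both nuisances have error $\eps$. Our contribution is to construct that estimate from the dual solver alone, with no loss in the dimension, and to show that $\eps^3$ is then the right order.

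Several ingredients are borrowed. Differentiating an $\eps$-accurate smooth function to accuracy $\sqrt\eps$ is the idea behind Landau's inequality. Gaussian differences are from \citet{nesterov2017}, and selecting directions by a gradient covariance is the idea of active subspaces \citep{constantine2014}. Normalized steps with recursive gradient estimates are from \citet{fang2018}, and the dyadic arrangement is from \citet{asi2021} and \citet{arora2023}. The random signs in Theorem \ref{thm:lower} are in the spirit of the lower bounds of \citet{duan2021} and \citet{balakrishnan2023}.

\appendix

\section{Details on Debiased Value Propagation}

\subsection{Communication on the graph}\label{app:network}

Fix a breadth-first spanning tree of $\mathcal G$. To compute a sum, each agent sends each tree neighbor its own value plus the messages received from its other tree neighbors. After at most $2\operatorname{diam}\mathcal G$ rounds, every agent knows the exact sum.

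Agent $i$ keeps a copy of $\theta_v$ and its own $\theta_{\pi^i}$. The functions $\partial\delta_\theta$ and $\delta_{\theta+\tau u}-\delta_{\theta-\tau u}$ involve only the value network. With the shared seed and the answers of the solver, all agents therefore execute \textsc{Refine} identically.

In step $t$ the agents average their local targets $R_i+\gamma V(s')-\lambda N\log\pi^i$ on the mini-batch, at $\theta^t$ and, if $\ell(t)\geq1$, at $\theta^{t^-}$. A similar exchange is used by \citet{zhang2025}. Each agent can then compute the value block of $g^t$ and its own policy block. One more sum gives $\|g^t\|^2$. By induction the copies of $\theta_v$ stay equal. No policy parameters are sent in these exchanges, though we claim no formal privacy guarantee. The solver of Corollary \ref{cor} is implemented in the same way: the agents average their targets on the reserved transitions, and each runs the same regression.

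\subsection{Number of transitions and solver calls}\label{app:count}

Put $c_l=\sqrt{2^lv_l}$. By \eqref{eq:batch},
\begin{equation}\label{eq:cl}
\sum_{l=0}^Hc_l\le\sum_{l\ge0}(l+1)2^{-l/2}+\sum_{l=0}^{2J}2^{l/2-J}\le C,\qquad \frac{v_l}{B_l}\le\frac{c_l}T,\qquad B_l\le T2^{-l}c_l+1 .
\end{equation}
Exactly $2^l\sqrt T$ steps have level at most $l$. The mini-batches thus use at most $\sum_l2^l\sqrt T B_l\le CT^{3/2}$ transitions. The calls to \textsc{Refine} use $\sum_{l\le J}2^l\sqrt T\,k_l^2\le2\sqrt T\eps^{-2}\le2T^{3/2}$ more. The number of solver calls is $\sqrt T/\eps+\sum_{l\le J}2^l\sqrt T\cdot2M\le5\sqrt T\eps^{-3/2}$.

\subsection{Reduction to independent data and an accurate solver}\label{app:reduction}

By the definition of $\beta$ and induction, the joint law of $n$ transitions at least $m$ steps apart is within total variation $n\beta(m)$ of $\mu^{\otimes n}$. Replace the data by independent transitions. Then replace each inaccurate answer of the solver by the exact target function. These two changes alter the law of $\hat\theta$ by at most $p+2n\beta(m)$ in total variation. The gradients of $\hat L$ and $\hat L_\D$ are bounded by $12$, as shown in Appendix \ref{app:finish}. So the expected squared gradient changes by at most $C(p+n\beta(m))$.

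In the proofs of Theorem \ref{thm:main} and Proposition \ref{prop:convex} we may therefore assume that fresh transitions are independent of the past and that \emph{every} answer is $\eps$-accurate.

\section{Convergence Proof of Debiased Value Propagation}

\subsection{Convergence of the primal update}

\begin{lemma}\label{lem:descent}
Let $F$ take values in $[-4,4]$ and have a $24$-Lipschitz gradient. Put $e_t=\|g^t-\nabla F(\theta^t)\|$. Then $\E\|\nabla F(\hat\theta)\|^2\le C/T+C\max_t\E e_t^2$.
\end{lemma}
\begin{proof}
Smoothness gives $F(\theta^{t+1})\le F(\theta^t)-\alpha\|g^t\|+\alpha e_t+12\alpha^2$. Summing and using $\alpha^2T=1$, we obtain on every sample path
\[
\bar g:=\frac1T\sum_t\|g^t\|\le20\alpha+\frac1T\sum_te_t .
\]
Each of the $T/2$ selected steps has $\|g^t\|\le2\bar g$. The mean of $\|\nabla F(\theta^t)\|^2$ over these steps is therefore at most
\[
8\bar g^2+\frac4T\sum_te_t^2\le\frac{6400}T+\frac{20}T\sum_te_t^2 .\qedhere
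\]
\end{proof}

Put $\varphi^t=\psi^t$ if $\ell(t)=0$, and $\varphi^t=\psi^t-\psi^{t^-}$ otherwise.

\begin{lemma}\label{lem:track}
If $\E\|\varphi^t\|_2^2\le Cv_{\ell(t)}$ for all $t$, then $\E\|g^t-\E_z\psi^t\|^2\le C/T$ for all $t$.
\end{lemma}
\begin{proof}
Follow the chain $t,t^-,(t^-)^-,\dots$ down to a step of level $0$. The levels along it are distinct. By telescoping, $g^t-\E_z\psi^t$ is the sum of the batch errors $(\hat\E-\E_z)\varphi^{\tilde t}$ over the steps $\tilde t$ of the chain. Each $\varphi^{\tilde t}$ is determined before its batch is drawn, so these errors are martingale differences. Their second moments add up to at most $C\sum_lv_l/B_l$, which is at most $C/T$ by \eqref{eq:cl}.
\end{proof}

\subsection{Convergence of the dual update}

For a random function $f$, write $[f]_2=(\E\|f\|_2^2)^{1/2}$ and $[f]_\op=(\E\|f\|_\op^2)^{1/2}$. Both satisfy the triangle inequality. The calls to \textsc{Refine} occur at deterministic times. For a call $\textsc{Refine}(l,\theta)$, define
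\[
b_l=q_l-\partial\delta_\theta=D_l[\delta]-Q_l\partial\delta_\theta,\qquad
\zeta_l=D_l[\tilde\rho]-\Pi D_l[\delta]=D_l[\tilde\rho-\rho^*].
\]
Here $b_l$ is the error of the finite differences, and $\zeta_l$ is the error caused by the solver.

We use three standard Gaussian facts \citep[Theorems 5.2.2, 3.1.1 and 4.4.5]{vershynin2018}. Let $u$ be a standard Gaussian vector in dimension at most $k$. Every centered $1$-Lipschitz function $\phi$ satisfies $\E\phi(u)^8\le C$. Also $\E\|u\|^8\le Ck^4$. Finally, the matrix with $M$ independent copies of $u$ as its rows has expected squared spectral norm at most $C(M+k)$.

\begin{lemma}\label{lem:diff}
Every call to \textsc{Refine} satisfies $\E\,\E_z\|b_l\|^4\le Cr_l^4$ and $[\zeta_l]_\op\le C\tau$.
\end{lemma}
\begin{proof}
Condition on $\theta$ and $Q_l$, and fix $z$. The function $\phi(u)=(\delta_{\theta+\tau u}(z)-\delta_{\theta-\tau u}(z))/(2\tau)$ is odd. Its gradient is $(\partial\delta_{\theta+\tau u}+\partial\delta_{\theta-\tau u})/2$, which has norm at most $1$ and lies within $\tau\|u\|$ of $\partial\delta_\theta$. Let $Y=\phi(u)u$ with $u\sim\mathcal N(0,Q_l)$. Gaussian integration by parts gives $\E Y=Q_l\E\nabla\phi(u)$, so
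\[
\|\E Y-Q_l\partial\delta_\theta\|\le\tau\E\|u\|\le\tau\sqrt{k_l}=r_l .
\]
By Cauchy--Schwarz and the first two Gaussian facts, $\E\|Y\|^4\le Ck_l^2$. The mean of $M$ independent copies of a centered vector $X$ has fourth moment at most $3\E\|X\|^4/M^2$, as one sees by expanding the fourth power. Hence
\[
\E\|D_l[\delta](z)-\E Y\|^4\le Ck_l^2/M^2=Cr_l^4 .
\]
The two displays prove the first claim.

For the second claim, let $h$ be a unit vector. Every answer has error at most $\eps=\tau^2$, so
\[
\|\langle h,\zeta_l\rangle\|_2\le\frac\tau M\sum_{u\in U_l}|\langle h,u\rangle|\le\frac\tau{\sqrt M}\Big(\sum_{u\in U_l}\langle h,u\rangle^2\Big)^{1/2}.
\]
This holds however the errors depend on $U_l$. Take the supremum over $h$, and apply the third Gaussian fact with $k_l\le M$.
\end{proof}

\begin{lemma}\label{lem:pca}
Every call to \textsc{Refine} satisfies $[d_l]_2\le Cr_l$ and $[(I-Q_l)d_l]_\op\le C\tau$.
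\end{lemma}
\begin{proof}
For $l=0$ we have $\|d_0\|\le1$ pointwise. For $l\ge1$, let $\theta^\circ$ be the point at which level $l-1$ was last rebuilt. Fewer than $2^{H-l+1}$ steps have passed since then, so $\|\theta-\theta^\circ\|\le2r_l$. Since $d_l=b_{l-1}+\partial\delta_{\theta^\circ}-\partial\delta_\theta$, Lemma \ref{lem:diff} gives
\begin{equation}\label{eq:d4}
\E\,\E_z\|d_l\|^4\le Cr_l^4 .
\end{equation}
This proves the first claim.

Condition on $d_l$. Let $\Sigma=\E_z[d_ld_l']$, and let $\hat\Sigma$ be its estimate from $k_l^2$ fresh transitions. The eigenvalues of $\hat\Sigma$ outside the range of $Q_l$ are at most $\operatorname{tr}\hat\Sigma/k_l$. Therefore
\[
\|(I-Q_l)d_l\|_\op^2=\lambda_{\max}\big((I-Q_l)\Sigma(I-Q_l)\big)\le\frac{\operatorname{tr}\hat\Sigma}{k_l}+\|\hat\Sigma-\Sigma\|_F .
\]
The conditional mean of $\operatorname{tr}\hat\Sigma$ is $\E_z\|d_l\|^2$. That of $\|\hat\Sigma-\Sigma\|_F^2$ is at most $\E_z\|d_l\|^4/k_l^2$. By \eqref{eq:d4} and Jensen's inequality, the right side has expectation at most $Cr_l^2/k_l=C\tau^2$.
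\end{proof}

The next lemma is the central step. Errors only add across levels, and the corrections made at the fine levels are small in the strong norm.

\begin{lemma}\label{lem:levels}
Let $\Delta_l=j_l-\Pi q_l$. Every call to \textsc{Refine} satisfies
\[
[\Delta_l]_\op\le C(l+1)\tau,\qquad [j_l-j_{l-1}]_2\le C(l+1)r_l .
\]
\end{lemma}
\begin{proof}
We have $\Delta_{-1}=0$ and $j_{l-1}-\Pi\partial\delta_\theta=\Delta_{l-1}+\Pi d_l$. Substituting this in \eqref{eq:refine} gives
\begin{align}
\Delta_l&=(I-Q_l)\Delta_{l-1}+\Pi(I-Q_l)d_l+\zeta_l,\label{eq:rec1}\\
j_l-j_{l-1}&=\zeta_l+\Pi b_l-Q_l\Delta_{l-1}-Q_l\Pi d_l .\label{eq:rec2}
\end{align}
By \eqref{eq:rec1} and Lemmas \ref{lem:diff} and \ref{lem:pca}, $[\Delta_l]_\op\le[\Delta_{l-1}]_\op+C\tau$. Induction on $l$ proves the first claim.

In \eqref{eq:rec2} we have $\zeta_l=Q_l\zeta_l$. By \eqref{eq:norms},
\[
[\zeta_l]_2+[Q_l\Delta_{l-1}]_2\le\sqrt{k_l}\big([\zeta_l]_\op+[\Delta_{l-1}]_\op\big)\le C(l+1)r_l .
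\]
The remaining two terms contribute at most $[b_l]_2+[d_l]_2\le Cr_l$.
\end{proof}

Summing the second bound over levels shows that, at the end of every step,
\begin{equation}\label{eq:tail}
[j_J-j_{l-1}]_2\le C\sum_{i\ge l}(i+1)2^{-i}\le C(l+1)r_l\qquad(0\le l\le J).
\end{equation}
The case $l=0$ gives $[\bar j^t]_2\le[j_J]_2\le C$.

\begin{lemma}\label{lem:bias}
For every $t$, $\E\|\E_z\psi^t-\nabla\hat L(\theta^t)\|^2\le C(J+1)^2\eps^3$.
\end{lemma}
\begin{proof}
By Assumption \ref{as:smooth}, $\rho^*_\theta(s,a)$ and $j^*_\theta(s,a)$ are bounded by $1$ and are $1$-Lipschitz in $\theta$. The function $\rho^t$ was computed within distance $r_{2J}=\eps$ of $\theta^t$, and clipping does not increase its error. Hence $\|\rho^t-\rho^*_{\theta^t}\|_2\le2\eps$ on every sample path.

Level $J$ was last rebuilt at a point $\theta^\circ$ within $r_J=\tau$ of $\theta^t$. We have
\[
j_J-j^*_{\theta^t}=\Delta_J+\Pi b_J+(j^*_{\theta^\circ}-j^*_{\theta^t}),
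\]
so $[j_J-j^*_{\theta^t}]_\op\le C(J+1)\tau$ by Lemmas \ref{lem:diff} and \ref{lem:levels}.

Write $\bar j^t=\omega j_J$, where $\omega(s,a)\in[0,1]$ equals $1$ unless $\|j_J(s,a)\|>1/\tau$. Then
\[
\bar j^t-j^*_{\theta^t}=\omega(j_J-j^*_{\theta^t})-(1-\omega)j^*_{\theta^t}.
\]
Markov's inequality gives $\|(1-\omega)j^*_{\theta^t}\|_2\le\tau\|j_J\|_2$. With \eqref{eq:tail}, this yields $[\bar j^t-j^*_{\theta^t}]_\op\le C(J+1)\tau$. Proposition \ref{prop:orth} now gives the bound $C\eps^2(J+1)^2\tau^2$.
\end{proof}

\begin{lemma}\label{lem:var}
For every $t$, $\E\|\varphi^t\|_2^2\le Cv_{\ell(t)}$.
\end{lemma}
\begin{proof}
Let $l=\ell(t)$. The first term of \eqref{eq:psi} is bounded by $8$ and is $16$-Lipschitz in $\theta$. If $l=0$, then $[\psi^t]_2\le8+4(1+[\bar j^t]_2)\le C$, and $v_0\ge1$.

Let $l\ge1$. Use the superscripts $+$ and $-$ for steps $t$ and $t^-$, so that $\|\theta^+-\theta^-\|\le r_l$. Every step in $(t^-,t]$ has level at least $l$. If $l>J$, it follows that $\bar j^+=\bar j^-$. If $l\le J$, the two steps share the same $j_{l-1}$. Projection onto a ball is nonexpansive, so by \eqref{eq:tail} we have in both cases
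\begin{equation}\label{eq:jinc}
[\bar j^+-\bar j^-]_2\le C(l+1)r_l .
\end{equation}

Put $w=(\delta^+-\rho^+)-(\delta^--\rho^-)$. If $l>2J$, then $\rho^+=\rho^-$. If $l\le2J$, then $\rho^\pm$ is within $\eps$ of $\rho^*_{\theta^\pm}$. In both cases $w=w_1+w_2$, where $|w_1|\le2r_l$ pointwise and $\|w_2\|_2\le2\eps\one\{l\le2J\}$. The increment of $(\delta-\rho)(\partial\delta-\bar j)$ equals
\[
w_1(\partial\delta^+-\bar j^+)+w_2(\partial\delta^+-\bar j^+)+(\delta^--\rho^-)\big((\partial\delta^+-\partial\delta^-)-(\bar j^+-\bar j^-)\big).
\]
We bound the three terms in $[\cdot]_2$. The first is at most $2r_l(1+[\bar j^+]_2)\le Cr_l$. Since $\|\bar j^+\|\le1/\tau$ pointwise, the second is at most $2\eps(1+1/\tau)\one\{l\le2J\}\le4\sqrt\eps\,\one\{l\le2J\}$. Since $|\delta^--\rho^-|\le2$, the third is at most $C(l+1)r_l$ by \eqref{eq:jinc}. Thus $[\varphi^t]_2^2\le Cv_l$.
\end{proof}

\subsection{Proofs of the upper bounds}\label{app:finish}

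\begin{proof}[Proof of Theorem \ref{thm:main}]
The functions $\delta_\theta-V_\theta$ and $\rho^*_\theta-V_\theta$ have value, gradient and gradient Lipschitz constant at most $2$. By \eqref{eq:Lhat}, $\hat L$ takes values in $[0,4]$, and its gradient is bounded by $8$ and is $16$-Lipschitz. Lemmas \ref{lem:track}, \ref{lem:bias} and \ref{lem:var} give
\[
\E\|g^t-\nabla\hat L(\theta^t)\|^2\le C/T+C(J+1)^2\eps^3 .
\]
Apply Lemma \ref{lem:descent}, and note that $J+1\le C\log(1/\eps)$. Appendix \ref{app:reduction} adds the term $C(p+n\beta(m))$, and Appendix \ref{app:count} gives the counts.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
We have $\hat L_\D=\hat L-\eta\operatorname{dist}^2(\rho^*_\theta,\D)$. In a Hilbert space, the squared distance from $f$ to a closed convex set has gradient $2(f-\operatorname{Proj}f)$. Hence
\[
\nabla\hat L_\D(\theta)=\E_z\big[2(\delta_\theta-V_\theta)\nabla(\delta_\theta-V_\theta)-2\eta(\delta_\theta-\rho^\D_\theta)\nabla\delta_\theta\big].
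\]
Projection is nonexpansive, so $\theta\mapsto\rho^\D_\theta$ is $1$-Lipschitz in $\|\cdot\|_2$. It follows that $\nabla\hat L_\D$ is bounded by $12$ and is $24$-Lipschitz. Also $|\hat L_\D|\le4$.

As in Lemma \ref{lem:bias}, $\|\rho^t-\rho^\D_{\theta^t}\|_2\le2\eps$, so $\|\E_z\psi^t-\nabla\hat L_\D(\theta^t)\|\le4\eps$. At a step of level $l\ge1$, we have $\|\rho^t-\rho^{t^-}\|_2\le(r_l+2\eps)\one\{l\le2J\}\le3r_l$. Thus $\|\varphi^t\|_2\le Cr_l$, and this also holds for $l=0$. Lemmas \ref{lem:descent} and \ref{lem:track} and Appendix \ref{app:reduction} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume that $T$ is large. Take $\eps$ to be a large constant times $(T\log^2T)^{-1/3}$, and choose $m$ with $n\beta(m)\le1/T$. It suffices to verify Assumption \ref{as:dual} with $p=1/T$ for independent data, because the passage to the path adds at most $n\beta(m)$ to $p$.

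(i) Reserve $n_0=T^{3/2}$ transitions and use them in every call. The square is Lipschitz on bounded intervals. Symmetrization, contraction and the bounded differences inequality therefore give, with probability $1-1/T$,
\[
\sup_{\theta,\ \rho\in\D}\big|(\hat\E-\E_z)(\delta_\theta-\rho)^2\big|\le\Gamma=\mathcal O\big(n_0^{-\nu}+\sqrt{\log T/n_0}\big),
\]
where $\hat\E$ averages over the reserved sample. On this event $\|\tilde\rho_\theta-\rho^*_\theta\|_2^2\le\xi^2+\iota+2\Gamma$ for all $\theta$. This is at most $\eps^2$, because $3\nu/2>2/3$.

(ii) The solver is called in only $\sqrt T/\eps$ steps. The projectors $Q_l$ are computed from the functions $q_{l-1}$, not from $j_{l-1}$. So no query made in step $t$ depends on an answer given in step $t$. Give each such step its own reserved block of $n_1$ transitions, which is then independent of the queries of that step.

For a query $\theta$, let $X_\rho=(\delta_\theta-\rho)^2-(\delta_\theta-\rho^*_\theta)^2$. This variable is bounded, $\E_zX_\rho=\|\rho-\rho^*_\theta\|_2^2$, and $\E_zX_\rho^2=\mathcal O(\E_zX_\rho)$. Apply Bernstein's inequality with a union bound over $\D$ and over the $\mathcal O(T\log T)$ queries. With probability $1-1/T$, every pair satisfies
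\[
|\hat\E X_\rho-\E_zX_\rho|\le\tfrac12\E_zX_\rho+\mathcal O\big(\log(|\D|T)/n_1\big).
\]
Hence $\|\tilde\rho_\theta-\rho^*_\theta\|_2^2\le3\xi^2+2\iota+\mathcal O(\log(|\D|T)/n_1)$. A block size $n_1=\mathcal O(\eps^{-2}\log(|\D|T))$ makes this at most $\eps^2$. The blocks contain $\mathcal O(\sqrt T\eps^{-3}\log(|\D|T))$ transitions in total.
\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Instances.} Every agent has one action and zero reward, so $\delta_\theta=\gamma V_\theta(s')$. Let $\mathcal Y=\{\pm1,\dots,\pm(n+2)^2\}$. A state is $s=(y,\sigma_1,\sigma_2)\in\mathcal Y\times\{\pm1\}^2$. For $\theta\in\mathbb R$, and functions $f_1,f_2$ chosen below, put
\[
V_\theta(s)=\sigma_1f_1(\theta)+\sigma_2f_2(\theta).
\]
An instance is indexed by $k\in\{0,1,2\}$ and an odd map $\chi:\mathcal Y\to\{\pm1\}$. The coordinates of the next state are independent and uniform, except that for $k\in\{1,2\}$ its $k$th sign equals $\chi(y)$. The dual class is $\D=\{\rho:|\rho|\le\eps\}$, and the solver always answers $0$.

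Since $\chi$ is odd, the uniform law on states is stationary. The labels $y_t$ are independent, and $s_t$ is a function of $y_{t-1}$, $y_t$ and signs drawn at time $t$. Hence $\beta(3)=0$.

\emph{Objectives.} Put $f_0=0$. Then $\rho^*_\theta=\gamma f_k(\theta)\chi(y)$. Under the uniform law the signs of a state are independent of its label. So $\E_zV_\theta(s)V_\theta(s')=0$ and $\E_zV_\theta(s)^2=f_1^2+f_2^2$. Therefore $\hat L_\D$ equals
\[
F_k=(1+\gamma^2-\eta\gamma^2)(f_1^2+f_2^2)+\eta\big(\gamma^2f_k^2-(\gamma|f_k|-\eps)_+^2\big),
\]
which does not depend on $\chi$. Write $\dot F_k$ for its derivative. In both constructions below,
\[
G:=(\dot F_1-\dot F_0)^2+(\dot F_2-\dot F_0)^2
\]
is constant in $\theta$. For real numbers, $3\sum_{k=0}^2x_k^2\ge\sum_{i<k}(x_i-x_k)^2$. Thus $\sum_k\dot F_k(\theta)^2\ge G/3$ for every $\theta$.

\emph{Indistinguishability.} Draw $\chi$ uniformly among odd maps. The algorithm observes $s_1,\dots,s_{n+1}$. With probability at least $1/2$, the magnitudes $|y_0|,\dots,|y_{n+1}|$ are distinct. Conditionally on any such labels, all observed signs are independent and uniform, whatever $k$ is. The solver gives no information. So the conditional law of $\hat\theta$ is the same for the three values of $k$, and
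\[
\frac13\sum_{k=0}^2\E_k\dot F_k(\hat\theta)^2\ge\frac13\cdot\frac12\cdot\frac G3=\frac G{18}.
\]
Hence some fixed pair $(k,\chi)$ has expected squared gradient at least $G/18$.

\emph{Part (a).} Take $f_1=\frac\eps2\sin(\theta/\sqrt\eps)$ and $f_2=\frac\eps2\sin(\theta/\sqrt\eps+\pi/4)$. Then $V_\theta$ and its first two derivatives are bounded by $\eps$, $\sqrt\eps$ and $1$, so Assumption \ref{as:smooth} holds. Since $|\rho^*_\theta|\le\eps$, the class contains all backups, $\hat L_\D=\hat L$, and the answer $0$ is $\eps$-accurate. The two differences $\dot F_k-\dot F_0$ equal $\frac14\eta\gamma^2\eps^{3/2}$ times $\sin(2\theta/\sqrt\eps)$ and $\cos(2\theta/\sqrt\eps)$. So $G=\eta^2\gamma^4\eps^3/16$.

\emph{Part (b).} Take $f_1=(2+\sin\theta)/6$ and $f_2=(2+\cos\theta)/6$. Assumption \ref{as:smooth} holds, and $0$ is within $\eps$ of every element of $\D$. For $k\in\{1,2\}$ we have $\gamma f_k\ge\eps$, so $F_k-F_0=\eta(2\gamma\eps f_k-\eps^2)$. So $G=\eta^2\gamma^2\eps^2/9$.
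\end{proof}

\end{document}
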